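\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}

\title{\bf The Exact Limit of Screening and Projection for Prediction from a Latent Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many fast prediction methods use an $n\times p$ design matrix only to screen the predictors against a working response, or to project the samples on a direction. We determine what any adaptive sequence of these two operations can achieve when the response depends on one latent factor and the remaining noise in the predictors is white Gaussian. For loadings of bounded norm that satisfy a self-averaging condition, the limit is the first fixed point of a scalar recursion, apart from exceptional cases of tangency. A bounded number of operations approaches this limit if $\log p=o(n)$. Improving on it by a fixed amount takes of order $n$ operations, as many as reading the whole matrix, even with unlimited computation in between. For rare and weak loadings with additional unlabeled samples, we find the sharp constant in the number of labeled samples that such procedures need. Above it, a linear-time algorithm recovers all loading signs. Below it, a polynomial number of operations predicts no better than a constant, although exhaustive search finds the loading direction. The lower bounds use no hardness conjecture.
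\end{abstract}

\noindent{\bf Some key words:} Computational limits; Factor regression; Large $p$ small $n$; Screening; Supervised principal components.

\noindent{\bf Short title}: Limit of Screening and Projection

\section{Introduction}

Consider predicting a response $y$ from a very large number of predictors, some of which are correlated because they share a latent factor that also drives $y$. Two inexpensive tools are in common use. Screening keeps the predictors that are marginally associated with the response (Fan and Lv, 2008). Projection replaces the predictors by a few linear combinations (Guhaniyogi and Dunson, 2015). Supervised principal components (Bair et al., 2006) apply one tool after the other. So does the targeted random projection (TARP) of Mukhopadhyay and Dunson (2020), which randomizes the screen and averages over many replicates. Recent work adapts such combinations to weak factors (Hou et al., 2026; Hounyo and Li, 2026).

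This literature analyzes particular combinations. It does not say how much could be gained from another threshold, other inclusion probabilities, more replicates, or further rounds of screening. To answer that, one needs the best accuracy attainable by \emph{all} combinations of the two operations.

The closest results concern first order methods. Celentano et al.\ (2020) and Montanari and Wu (2022) show that Bayes approximate message passing (AMP) is optimal among algorithms that alternate matrix-vector products with Lipschitz maps. They hold the number of iterations fixed and take $p$ proportional to $n$. Montanari and Wein (2022) prove a related statement for polynomials of fixed degree. For unrestricted adaptive products, Simchowitz et al.\ (2018) show that logarithmically many are needed to find a uniformly distributed spike. Rashtchian et al.\ (2021) obtain polynomial query bounds for planted detection problems, without exact constants.

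A second line of work asks how supervision reduces computation when the signal is sparse. Yi et al.\ (2016) obtain rates in a statistical query model. Azar and Nadler (2024) show that screening on labeled samples, followed by principal components on unlabeled ones, succeeds where the known efficient methods using only one kind of sample fail. A region of the phase diagram remains open between their algorithm and their low-degree lower bound.

We prove three results. Theorem \ref{t1} is a finite-sample bound for every adaptive procedure and every distribution of the loadings. Theorem \ref{t2} shows that the fixed point familiar from AMP cannot be passed in $cn$ steps. Since $n$ steps reveal all the data, this order is the largest possible. The theorem needs no regularity of the procedure, and it allows dependent loadings, sublinear sparsity and $p\gg n$. Theorem \ref{t3} gives the exact phase boundary for sparse loadings with unlabeled samples. Its algorithm needs as few as half the labels of Azar and Nadler's, and its lower bound settles the remaining region for screening and projection procedures.

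\section{The Proposed Method}

The observations follow the factor model
\begin{equation}\label{model}
x_i=f_i\,w+z_i,\qquad z_i\sim N(0,I_p),\qquad i=1,\dots,n,
\end{equation}
so that the design matrix is $X=fw'+Z$. The pairs $(f_i,y_i)$ are i.i.d.\ from a known law with
\[
Ef_1=0,\qquad Ef_1^2=1,\qquad Ey_1^2<\infty,\qquad \rho^2=E\{E(f_1\mid y_1)^2\}>0 .
\]
For example, $y_i$ may follow a generalized linear model in $f_i$. The loading vector $w$ has a known distribution $\pi$, which may change with $n$. The objects $w$, $(f,y)$ and $Z$ are independent.

\subsection{Screening and projection procedures}

A \emph{screening step} computes $X'v$ for a chosen $v\in\R^n$. A \emph{projection step} computes $Xu$ for a chosen $u\in\R^p$. A \emph{$T$-step procedure} sees the responses and performs at most $T$ such steps. Each choice may be any measurable, randomized function of all that has been seen. The prediction at a new point $x_0$ may be any function of this record and of the values $u'x_0$ for the projection directions used.

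TARP with marginal covariances as utilities and $N$ random projections of dimension $m$ takes $1+Nm$ steps. Reading one column or one row takes one step. The class also contains iterated screening, partial least squares, supervised principal components computed by power iteration, proximal gradient methods and AMP.

Let $P_U$ be the orthogonal projection on the span of the projection directions. The \emph{captured signal} is
\[
\hat\tau=\|P_Uw\|^2 .
\]
For an independent $g\sim N(0,1)$, put
\[
\psi(\tau)=E\,\mathrm{var}(y_1\mid\sqrt\tau f_1+g),\qquad
G(\tau)=E\{E(f_1\mid y_1,\sqrt\tau f_1+g)^2\}.
\]
Both functions are continuous, because the joint laws involved are continuous in total variation. The function $\psi$ is nonincreasing, and $G$ is nondecreasing with $G(0)=\rho^2$.

Given $w$ and the training data, $P_Ux_0$ carries the same information about $y_0$ as $\sqrt{\hat\tau}f_0+g$. Hence the mean squared prediction error satisfies
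\begin{equation}\label{risk}
\mathrm{MSPE}\ge E\,\psi(\hat\tau).
\end{equation}

\subsection{The sequence model and repeated targeting}

Let $Y_t=tw+B_t$, where $B$ is a standard Brownian motion in $\R^p$. Thus $Y_t$ is the vector of marginal scores that would come from $t$ samples in which the factor is observed. Define
\[
m_t=E(w\mid Y_t),\qquad
\Lambda_t=\log\int\exp\{\ip{Y_t}{\tilde w}-t\|\tilde w\|^2/2\}\,\pi(d\tilde w).
\]
It\^o's formula gives the classical identities (Duncan, 1970)
\begin{equation}\label{ito}
d\Lambda_t=\{\ip{m_t}{w}-\|m_t\|^2/2\}\,dt+\ip{m_t}{dB_t},\qquad
E\Lambda_t=\frac12\int_0^tE\|m_{t'}\|^2dt' .
\end{equation}

The idea behind the optimal procedure is as follows. A projection that captures $\tau$, combined with the responses, gives a working response worth $nG(\tau)$ samples. Screening against it gives scores distributed like $Y_{nG(\tau)}$. The next projection then weights the predictors by their posterior mean loadings. This is the state evolution recursion of AMP (Bayati and Montanari, 2011; Rangan and Fletcher, 2012). Section \ref{p2} realizes it for general $\pi$.

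\subsection{Computational algorithm for sparse loadings}\label{alg}

Suppose that only the first $L$ of the $n$ responses are observed. Fix a threshold $t>0$, and divide the predictors into two fixed halves $H_1$ and $H_2$.

\begin{enumerate}
\item Let $v$ be the unit vector proportional to $E(f_i\mid y_i)$ for $i\le L$ and zero for $i>L$. Compute $S=X'v$.
\item For $h=1,2$, set $u^{(h)}_j=\mathrm{sign}(S_j)\,1\{j\in H_h,\ |S_j|\ge t\sqrt{2\log p}\}$.
\item Compute $Xu^{(h)}$, set its first $L$ entries to zero, and normalize it to a unit vector $v^{(h)}$.
\item For $j\notin H_h$, let $S^*_j=(X'v^{(h)})_j$ and $\hat w_j=\mathrm{sign}(S^*_j)\,1\{|S^*_j|\ge\log p\}$.
\item Project on $\hat w$.
\end{enumerate}
This uses six steps and $O(np)$ arithmetic operations.

\section{Theory on Predictive Accuracy}

The first result reduces every adaptive procedure to two non-adaptive estimation problems. It holds for any joint law of $(f,y)$ independent of $w$ and $Z$, so responses may be missing.

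Fix $s,\tau>0$ and sets $\mathcal W\subset\{w:\|w\|\le R_w\}$ and $\mathcal F\subset\{(f,y):\|f\|\le R_f\}$. Define
\[
\alpha_w=\sup_uP\{w\in\mathcal W,\ \ip uw>\sqrt\tau\},\qquad
\alpha_f=\sup_vP\{(f,y)\in\mathcal F,\ \ip vf>\sqrt s\}.
\]
Here $u$ ranges over randomized unit vectors computed from $Y_s$. Similarly, $v$ ranges over randomized unit vectors computed from $y$ and $\sqrt\tau f+N(0,I_n)$.

\begin{theorem}\label{t1}
For every $T$-step procedure,
\[
P\Big(\sqrt{\hat\tau}>\sqrt\tau+\frac{\sqrt T}{R_f}\Big)
\le P(w\notin\mathcal W)+P\{(f,y)\notin\mathcal F\}
+8^T\Big(1+\frac{R_wR_f}{\sqrt T}\Big)^{T/2}\max(\alpha_w,\alpha_f)^{1/2}.
\]
\end{theorem}

\subsection{The Case with Bounded Factor Strength}

In this subsection all $n$ responses are observed and $n\to\infty$.

\vskip5pt
\noindent{\bf Assumption (A1)} For some constant $R$, $P(\|w\|\le R)\to1$. There is a nonrandom function $\Phi$ such that $\Lambda_{ns}/n\to\Phi(s)$ in probability for each $s\ge0$.

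\begin{remark}\label{r1}
By the Gaussian Poincar\'e inequality, $\mathrm{var}\,\Lambda_t\le tE\|w\|^2+\mathrm{var}\,E(\Lambda_t\mid w)$. The last term vanishes when $\pi$ is uniform on an orbit of a compact group of orthogonal maps. It is at most $a^2t^2E\|w\|^2$ when the $w_j$ are independent with $|w_j|\le a$, because $E(\Lambda_t\mid w)$ is then a sum of $at$-Lipschitz functions of the $w_j$.

Suppose that $E\|w\|^2$ is bounded, and in the second case that $a\to0$. By (\ref{ito}) the functions $s\mapsto E\Lambda_{ns}/n$ are uniformly Lipschitz, so every subsequence has a further subsequence satisfying (A1). In particular, one may take the permutations of any fixed loading vector of bounded norm. The lower bound below then holds at that vector for every procedure that treats the predictors symmetrically.
\end{remark}

The function $\Phi$ is convex; see Section \ref{useful}. Let $F=2\Phi'_+$ and $F^-=2\Phi'_-$ be twice its right and left derivatives, and put
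\[
\tau_-=\inf\{\tau\ge0:F^-(G(\tau))\le\tau\},\qquad
\tau_+=\inf\{\tau\ge0:F(G(\tau))<\tau\}.
\]
These are the points at which the curve $F\circ G$ first meets, and first passes below, the diagonal.

\begin{theorem}\label{t2}
Let (A1) hold and let $\epsilon>0$.
\begin{enumerate}
\item[(a)] There is a $c>0$ such that every sequence of procedures with at most $cn$ steps satisfies
\[
P(\hat\tau\le\tau_++\epsilon)\to1,\qquad\liminf\mathrm{MSPE}\ge\psi(\tau_++\epsilon).
\]
\item[(b)] If $\log p=o(n)$, there is a procedure whose number of steps does not depend on $n$, with
\[
P(\hat\tau\ge\tau_--\epsilon)\to1,\qquad\limsup\mathrm{MSPE}\le\psi(\tau_-)+\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{r2}
The two bounds agree generically. Using $\delta n$ samples replaces $F(G(\tau))$ by $F(\delta G(\tau))$. Let $\delta<\delta'$ and $\tau=\tau_-(\delta')$. For $\tau'$ slightly above $\tau$, we have $F(\delta G(\tau'))\le F^-(\delta'G(\tau))\le\tau<\tau'$, where the middle inequality uses lower semicontinuity of $F^-$. Thus $\tau_+(\delta)\le\tau_-(\delta')$. The intervals $(\tau_-(\delta),\tau_+(\delta))$ are therefore disjoint, and $\tau_-=\tau_+$ for all but countably many $\delta$.
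\end{remark}

\subsection{The Case with Sparse Loadings}

\noindent{\bf Assumption (B1)} The $w_j$ are i.i.d., equal to $a$ or $-a$ with probability $p^{-\vartheta}/2$ each and zero otherwise, where $0<\vartheta<1$. We write $k=p^{1-\vartheta}$.

\vskip5pt
For $r>0$, define the continuous nondecreasing function
\begin{equation}\label{omega}
\omega(r)=1-\vartheta+\min_{0\le\lambda\le1}\{r\lambda^2-(\vartheta-r)\lambda\}
=\begin{cases}1-2\vartheta+2r,&r\le\vartheta/3,\\
1-(\vartheta+r)^2/(4r),&\vartheta/3\le r\le\vartheta,\\
1-\vartheta,&r\ge\vartheta.\end{cases}
\end{equation}
This exponent, and the threshold in Theorem \ref{t3}(a), are known from the theory of fully supervised classification with rare and weak features (Donoho and Jin, 2009).

\paragraph{Example: all responses observed.} Let (B1) hold with $ka^2=\theta$ fixed and $n\rho^2a^2\sim2r\log p$. By Lemma \ref{l4}, $E\|m_{ns}\|^2\to0$ for $s<\rho^2\vartheta/r$. For $s>\rho^2\vartheta/r$, thresholding $Y_{ns}$ makes $o(k)$ errors on average, so $E\|m_{ns}\|^2\to\theta$. By Remark \ref{r1}, (A1) holds with $F(s)=\theta\,1\{s\ge\rho^2\vartheta/r\}$. The critical sample size is therefore
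\[
n^*=\frac{2k\log(p/k)}{\rho^2\theta}.
\]
If $r>\vartheta$, a single screen followed by a single projection captures $\theta-o_P(1)$. If $r<\vartheta$, then $\tau_+=0$, and no procedure with $o(n)$ steps predicts better than a constant. Exhaustive search captures at least $\theta/2$ once $n\ge C(\theta)k\log p$, whatever the value of $\rho$; see (\ref{search}). For small $\rho$, the barrier thus lies far above the statistical limit.

\vskip5pt
Unlabeled samples change this picture.

\vskip5pt
\noindent{\bf Assumption (B2)} The variable $f_1$ is sub-Gaussian, and only $L$ responses are observed. As $p\to\infty$,
\[
a^2\asymp p^{-b},\qquad n\asymp p^\gamma,\qquad L\rho^2a^2\sim2r\log p,
\]
where $0<b\le1-\vartheta$, $b<\gamma<2b$ and $r>0$. We write $\kappa=2b-\gamma$.

\begin{theorem}\label{t3}
Let (B1) and (B2) hold.
\begin{enumerate}
\item[(a)] Suppose $\omega(r)>\kappa$. Choose $0<r_0<\min(r,\vartheta)$ with $\omega(r_0)>\kappa$, and set
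\[
t=\min\{2\sqrt{r_0},\ (\vartheta+r_0)/(2\sqrt{r_0})\}.
\]
With probability tending to one, the algorithm of Section \ref{alg} returns $\hat w=w/a$, so that $\hat\tau=\|w\|^2$.
\item[(b)] Suppose $\omega(r)<\kappa$, and let $\eta>0$. Every sequence of procedures with at most $p^{\kappa-\eta}$ steps has $\hat\tau\to0$ in probability and $\liminf\mathrm{MSPE}\ge\mathrm{var}(y_1)$.
\item[(c)] For every $r$, a maximizer $\hat u$ of $\|Xu\|$ over unit vectors with at most $2k$ nonzero entries satisfies $\ip{\hat u}{w}^2/\|w\|^2\to1$ in probability.
\end{enumerate}
\end{theorem}

The boundary between (a) and (b) is
\[
r^*=\begin{cases}(\kappa-1+2\vartheta)_+/2,&\kappa\le1-4\vartheta/3,\\[2pt]
\big(\sqrt{1-\kappa}-\sqrt{1-\kappa-\vartheta}\big)^2,&\kappa>1-4\vartheta/3.\end{cases}
\]
Part (c) is a standard fact about sparse principal components. It is included to show that the failure in (b) is not caused by a lack of data.

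\begin{remark}
Up to the use of a binomial support size, the model of Azar and Nadler (2024) is the case $y_i=f_i=\pm1$, $b=1-\vartheta$ and $\vartheta>1/2$. Their screen keeps most relevant predictors and succeeds for $r>1-\gamma$. Their low-degree bound covers $r<\vartheta-1/2$. The boundary $r^*$ lies strictly between these values, and equals $(1-\gamma)/2$ on its first branch. The gain comes from giving up sure screening. Near the boundary, our first screen keeps a vanishing fraction of the relevant predictors, and the second screen recovers the others.
\end{remark}

\section{Discussion of Results}

Under (A1), and outside the exceptional cases of Remark \ref{r2}, the accuracy attainable by screening and projection has a long plateau when $\log p=o(n)$. A bounded number of steps comes arbitrarily close to $\psi(\tau_+)$. After that, no choice of thresholds, inclusion probabilities or aggregation helps until the number of steps is of order $n$. The upper bounds on $\hat\tau$ remain valid if any independent matrix with a known law, such as a sum of nuisance factors, is added to $X$. This is because a procedure could simulate that matrix itself.

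The results have three limitations. They concern one response-related factor and Gaussian noise. The lower bounds apply to access through matrix-vector products and not to all polynomial-time algorithms; for instance, the vector of all column norms is not a cheap statistic in this model. Finally, the procedure in Theorem \ref{t2}(b) uses posterior means under $\pi$ and a search over a net. Unlike the algorithm of Section \ref{alg}, it is economical only in its number of steps.

\section{Appendix}

The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line.

\subsection{Some Useful Results}\label{useful}

By Gram--Schmidt orthogonalization, we may assume that the screening vectors of a procedure are orthonormal, and likewise its projection vectors. At a given step, let $P_V$ and $P_U$ project on the spans of the earlier vectors of each kind. The first lemma is the usual Gaussian conditioning argument (Bayati and Montanari, 2011; Bolthausen, 2014).

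\begin{lemma}\label{l1}
Condition on $(f,y,w)$, on the randomness of the procedure, and on its past results. For a new screening vector $v$, the vector $P_UX'v$ is determined by past results, and $P_U^\perp X'v$ is distributed as $P_U^\perp\{\ip vf\,w+g\}$ with $g\sim N(0,I_p)$. For a new projection vector $u$, the vector $P_VXu$ is determined by past results, and $P_V^\perp Xu$ is distributed as $P_V^\perp\{\ip uw\,f+g\}$ with $g\sim N(0,I_n)$.
\end{lemma}

\begin{proof}
We claim that $P_V^\perp ZP_U^\perp$ is conditionally a standard Gaussian matrix on $V^\perp\otimes U^\perp$. This is true at the start. A new step reveals one row or column of this matrix, in a basis determined by the past, and the remaining entries are independent of it. The claim follows by induction. Finally, $P_UX'v=(XP_U)'v$ is known from earlier projections, and symmetrically for $P_VXu$.
\end{proof}

The next two lemmas will be applied to both the loadings and the factor. Let $\xi$ be a random vector with side information $y$. Define $Y_t=t\xi+B_t$, $m_t$ and $\Lambda_t$ as before, using the law of $\xi$ given $y$ as the prior. Assume (A1) for $\xi$, with associated functions $\Phi$, $F$ and $F^-$.

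One instance is $\xi=w$. The other is $\xi=f/\sqrt n$. In that case $\Lambda_{n\tau}$ is a sum of $n$ i.i.d.\ terms, each with mean $\frac12\int_0^\tau G$ by (\ref{ito}). The law of large numbers gives (A1), with $G$ in the role of both $F$ and $F^-$.

In proving the lemmas we may condition on $A=\{\|\xi\|\le R\}$. Doing so changes $\Lambda_t$ by $\log P(A\mid y,Y_t)-\log P(A\mid y)=o_P(1)$, and the conclusions transfer back because $P(A)\to1$. With $\|\xi\|\le R$, the functions $\Lambda_t$ and $m_t$ of $Y_t$ are Lipschitz with constants $R$ and $R^2$, since their derivatives are the posterior mean and covariance. Also, (\ref{ito}) shows that $\Lambda_{ns}/n$ is bounded in $L^2$. So $\Phi$ is the limit of $E\Lambda_{ns}/n$, which is convex because $E\|m_t\|^2$ is nondecreasing.

\begin{lemma}\label{l2}
Let $s\ge0$ and $\tau>F(s)$. There are a constant $c>0$ and sets $\mathcal G_n\subset\{\|\xi\|\le R\}$ with $P\{(\xi,y)\in\mathcal G_n\}\to1$ such that, for large $n$, every randomized unit vector $u=u(y,Y_{ns})$ satisfies
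\[
P\{(\xi,y)\in\mathcal G_n,\ \ip u\xi>\sqrt\tau\}\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
Choose $h,\eta>0$ with $\Phi(s+h)-\Phi(s)\le h\tau/2-4\eta$. Put $t_0=ns$ and $t_1=n(s+h)$. Let $\mathcal G_n$ be the set on which
\[
|E(\Lambda_{t_i}\mid\xi,y)-n\Phi(t_i/n)|\le\eta n/2,\qquad i=0,1 .
\]
Given $(\xi,y)$, the variable $\Lambda_{t_i}$ is an $R\sqrt{t_i}$-Lipschitz function of a standard Gaussian vector. Gaussian concentration and (A1) show that $\mathcal G_n$ has probability tending to one. They also show that on $\mathcal G_n$, outside an event of probability $e^{-cn}$,
\begin{equation}\label{e1}
\Lambda_{t_1}-\Lambda_{t_0}\le nh\tau/2-2\eta n .
\end{equation}

Let $M=\exp\{\sqrt\tau\ip u{Y_{t_1}-Y_{t_0}}-nh\tau/2\}$. The Brownian increment on $[t_0,t_1]$ is independent of $(u,\xi)$. Hence on $\{\ip u\xi>\sqrt\tau\}$, outside an event of probability $e^{-cn}$,
\begin{equation}\label{e2}
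\log M\ge nh\tau/2-\eta n .
\end{equation}

Given $y$, the path of $Y$ on $[0,t_1]$ has density $e^{\Lambda_{t_1}}$ with respect to Wiener measure. Writing $E_0$ for expectation under that measure,
\[
E\{Me^{-(\Lambda_{t_1}-\Lambda_{t_0})}\}=E_0(Me^{\Lambda_{t_0}})=E_0(e^{\Lambda_{t_0}})=1 .
\]
By Markov's inequality, (\ref{e1}) and (\ref{e2}) hold together with probability at most $e^{-\eta n}$.
\end{proof}

\begin{lemma}\label{l3}
Let $s>0$ and $0<\tau<F^-(s)$. There is a randomized map $D$ into the unit sphere, depending on $y$, such that with probability tending to one, $\ip{D(\tilde Y)}{\xi}>\sqrt\tau$ for all $\tilde Y$ with $\|\tilde Y-Y_{ns}\|\le1/n$.
\end{lemma}

\begin{proof}
Choose $h\in(0,s)$ and $\eta>0$ with $2\{\Phi(s)-\Phi(s-h)\}\ge h(\tau+\eta)$. From the endpoint $Y_{ns}$ and an independent Brownian bridge $\beta$ on $[0,ns]$, form the path $Y_t=tY_{ns}/(ns)+\beta_t$. It has the correct joint law with $(\xi,y)$.

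Let $\bar m$ be the average of $m_t$ over $[n(s-h),ns]$. By convexity of the squared norm and (\ref{ito}),
\[
2\ip{\bar m}\xi-\|\bar m\|^2\ge\frac{2(\Lambda_{ns}-\Lambda_{n(s-h)})}{nh}-O_P(n^{-1/2})\ge\tau+\eta-o_P(1).
\]
Replacing the endpoint by $\tilde Y$ moves $\bar m$ by at most $R^2/n$, so the left side still exceeds $\tau$ with probability tending to one. Then $\ip{\bar m}\xi>(\tau+\|\bar m\|^2)/2\ge\sqrt\tau\,\|\bar m\|$. Take $D=\bar m/\|\bar m\|$.
\end{proof}

\begin{lemma}\label{l4}
Let (B1) hold with $p^{-\vartheta}\le1/2$, and let $sa^2=2r\log p$. Then $E\|m_s\|^2\le4a^2p^{\omega(r)}$. If $\tau\ge24E\|m_s\|^2$, every randomized unit vector $u=u(Y_s)$ satisfies
\[
P(\ip uw>\sqrt\tau)\le2e^{-\tau/(8a^2)} .
\]
\end{lemma}

\begin{proof}
Put $\mu=a\sqrt s$, $S_j=Y_{s,j}/\sqrt s$ and $q_j=P(w_j\ne0\mid Y_s)$. For $0\le\lambda\le1$,
\[
q_j\le\min\{1,\ 2p^{-\vartheta}e^{\mu|S_j|-\mu^2/2}\}\le2p^{-\lambda\vartheta}e^{\lambda\mu|S_j|-\lambda\mu^2/2}.
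\]
Given $w_j\neq0$, the variable $|S_j|$ is distributed as $|N(\mu,1)|$. Therefore
\[
Eq_j^2=p^{-\vartheta}E(q_j\mid w_j\ne0)\le4p^{-\vartheta-\lambda\vartheta+r(\lambda+\lambda^2)} .
\]
Since $|m_{s,j}|\le aq_j$, the first claim follows from (\ref{omega}).

Next, $\ip uw\le\|m_s\|+\ip u{w-m_s}$. The variable $\|m_s\|^2/a^2$ is a sum of independent terms in $[0,1]$, so Chernoff's bound gives $P(\|m_s\|^2>\tau/4)\le2^{-\tau/(4a^2)}$. Given $Y_s$, the $w_j$ are independent and lie in $[-a,a]$. Hoeffding's inequality gives $P(\ip u{w-m_s}>\sqrt\tau/2)\le e^{-\tau/(8a^2)}$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

By Lemma \ref{l1}, the factor and the loadings interact through only one scalar at each step. We round these scalars and take a union bound over their values. A similar description-length argument is used in adaptive data analysis (Dwork et al., 2015).

\begin{proof}
\emph{Step 1: an equivalent experiment.} Let the coefficient of step $i$ be $c_i=\ip{v_i}f$ for a screening step and $c_i=\ip{u_i}w$ for a projection step. Suppose that an oracle returns $O_i=c_iw+g_i$ in the first case and $O_i=c_if+g_i$ in the second, with fresh standard Gaussian $g_i$. By Lemma \ref{l1}, the results of the procedure can be computed from the $O_i$ with their correct joint law with $(f,y,w)$. We therefore regard the procedure as acting on the $O_i$, and call this law $P$. Let $A=\{w\in\mathcal W,\ (f,y)\in\mathcal F\}$.

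\emph{Step 2: rounding.} Round $c_i$ toward zero to a multiple $\tilde c_i$ of $1/R_w$ at screening steps, and of $1/R_f$ at projection steps. Let $Q$ be the law obtained when the oracle uses $\tilde c_i$ in place of $c_i$.

On $A$, and given the past, the means of $O_i$ under $P$ and $Q$ differ by a vector of norm at most one. Each step therefore multiplies the conditional second moment of $dP/dQ$ by at most $e$. By the Cauchy--Schwarz inequality, every event $B$ satisfies
\begin{equation}\label{cs}
P(A\cap B)\le\{e^TQ(A\cap B)\}^{1/2}.
\end{equation}

Let $s_j$ and $\tau_j$ be the sums of $\tilde c_i^2$ over the screening steps and over the projection steps with $i\le j$. Take $B$ to be the event that $s_j>s$ or $\tau_j>\tau$ for some $j$. Outside $B$, the triangle inequality gives $\sqrt{\hat\tau}\le\sqrt\tau+\sqrt T/R_f$. It remains to bound $Q(A\cap B)$.

\emph{Step 3: a fixed history.} On $B$, let $j$ be the first index at which either bound is exceeded. Call the list of step types and rounded coefficients up to $j$ the history. Fix a possible history $\sigma$, with coefficients $\sigma_1,\dots,\sigma_j$.

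Let $Q_\sigma$ be the experiment in which the first $j-1$ answers use the types and coefficients in $\sigma$, whatever vectors the procedure chooses. The run is abandoned, with an arbitrary output, if the procedure asks for a different type. The laws $Q$ and $Q_\sigma$ agree on the event that the actual types and rounded coefficients up to $j$ are those of $\sigma$.

Suppose that step $j$ of $\sigma$ is a projection, so that $\tau_j>\tau$ and $s_j\le s$. Define the unit vector
\[
u^\sigma=\tau_j^{-1/2}\sum\sigma_iu_i,
\]
where the sum is over the projection steps $i\le j$. It is computed from the first $j-1$ answers. If the history is $\sigma$, rounding toward zero gives $\sigma_ic_i\ge\sigma_i^2$, and hence $\ip{u^\sigma}w\ge\sqrt{\tau_j}>\sqrt\tau$.

Under $Q_\sigma$ the screening answers are $\sigma_iw+g_i$ with nonrandom $\sigma_i$. Their sufficient statistic $\sum\sigma_iO_i$ is distributed as $Y_{s_j}$. Since $s_j\le s$, they can be simulated from $Y_s$. The responses and the projection answers depend only on $(f,y)$ and fresh noise, so they are independent of $w$ and of the screening answers. Thus $u^\sigma$ is a randomized function of $Y_s$, and
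\[
Q(A,\ \text{the history is }\sigma)\le Q_\sigma(w\in\mathcal W,\ \ip{u^\sigma}w>\sqrt\tau)\le\alpha_w .
\]
If step $j$ is a screening step, the same argument with the two sides exchanged gives the bound $\alpha_f$.

\emph{Step 4: counting.} Put $K=R_wR_f$. Express each rounded coefficient in its own unit, $1/R_w$ or $1/R_f$. On $A$, Bessel's inequality shows that the resulting integer vector has squared norm at most $2K^2$.

A volume comparison bounds the number of such vectors in $\mathbb Z^T$ by $\{\sqrt{2\pi e}\,(\sqrt2K/\sqrt T+1/2)\}^T$. There are at most $T2^T\le4^T$ choices of length and types. Therefore
\[
e^TQ(A\cap B)\le64^T(1+K/\sqrt T)^T\max(\alpha_w,\alpha_f).
\]
Together with (\ref{cs}), this proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{p2}

\begin{proof}[Proof of part (a)]
Choose $\tau<\tau_++\epsilon/2$ with $F(G(\tau))<\tau$. By right continuity of $F$, there is an $s>G(\tau)$ with $F(s)<\tau$. Apply Lemma \ref{l2} to $w$ at level $s$ with threshold $\tau$, and to $f/\sqrt n$ at level $\tau$ with threshold $s$.

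We may then use Theorem \ref{t1} with the pair $(ns,\tau)$, with $R_w=R$ and $R_f=2\sqrt n$, and with $\max(\alpha_w,\alpha_f)\le e^{-c_0n}$ for some $c_0>0$. For $T\le cn$, the logarithm of its last term is at most
\[
n\Big\{c\log8+\frac c2\log\Big(1+\frac{2R}{\sqrt c}\Big)-\frac{c_0}2\Big\}.
\]
This tends to $-\infty$ when $c$ is small. For small $c$ we also have $(\sqrt\tau+\sqrt c/2)^2\le\tau_++\epsilon$. The risk bound follows from (\ref{risk}).
\end{proof}

\begin{proof}[Proof of part (b)]
If $\tau_-=0$, predict by $Ey_1$. Otherwise fix $\tau^\circ\in(0,\tau_-)$, as close to $\tau_-$ as needed.

\emph{Step 1: a finite ladder.} The function $F^-(G(\tau))-\tau$ is positive and lower semicontinuous on $[0,\tau^\circ]$, so it is bounded away from zero there. For a large integer $J$, the points $\tau_j=j\tau^\circ/J$ thus satisfy $\tau_{j+1}<F^-(G(\tau_j))$ for $0\le j<J$. Since $F^-$ is left continuous and $G$ is continuous, there are $\lambda<1$ and $s_j>0$ with
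\begin{equation}\label{ladder}
s_j<G(\lambda\tau_j),\qquad\tau_{j+1}<F^-(\lambda s_j),\qquad0\le j<J .
\end{equation}

\emph{Step 2: splitting the noise.} Put $\delta=(1-\lambda)/(2J)$. Generate $2J$ independent standard Gaussian matrices. Combine $X$ with them by an orthogonal transformation whose first column is $(\sqrt\lambda,\sqrt\delta,\dots,\sqrt\delta)'$. This gives
\[
X_0=\sqrt\lambda\,fw'+Z_0,\qquad X_l=\sqrt\delta\,fw'+Z_l\quad(1\le l\le2J),
\]
with independent standard Gaussian noise matrices. A product with any of these costs one step. Each $X_l$ with $l\ge1$ will be used only once.

We shall construct unit vectors $v^0,u^1,v^1,\dots,v^{J-1},u^J$ such that, with probability tending to one,
\begin{equation}\label{ind}
\ip{v^j}f\ge\sqrt{ns_j},\qquad\ip{u^j}w\ge\sqrt{\tau_j}.
\end{equation}
Take $v^0$ proportional to $E(f\mid y)$. Then $\ip{v^0}f/\sqrt n\to\rho>\sqrt{s_0}$.

\emph{Step 3: the known vectors span an observation from the sequence model.} Given $v^j$, screen $X_0$ against it. Let $v_1,\dots,v_q$ be the orthonormalized screening vectors applied to $X_0$ so far, and put $c_i=\sqrt\lambda\ip{v_i}f$. For the analysis only, define
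\[
O_i=P_{U_i}^\perp X_0'v_i+P_{U_i}(c_iw+\tilde g_i).
\]
Here $U_i$ is the span of the projection vectors applied to $X_0$ before $v_i$, and $\tilde g_i$ is fresh standard Gaussian noise. By Lemma \ref{l1}, $O_i\sim N(c_iw,I_p)$ given $(f,y,w)$ and the past.

Put $t=n\lambda s_j$. Choose $\ell_1,\ell_2,\ldots\in[0,1]$ successively, each as large as possible subject to $\sum_i\ell_ic_i^2\le t$. Let $d=t-\sum_i\ell_ic_i^2$. With further independent standard Gaussian vectors $g_i^*$ and $g^*$, set
\[
Y=\sum_{i=1}^q\Big\{\ell_ic_iO_i+c_i\sqrt{\ell_i(1-\ell_i)}\,g_i^*\Big\}+d\,w+\sqrt d\,g^* .
\]
Then $Y-tw$ is a sum of conditionally centered Gaussian vectors. Their conditional covariances are $\ell_ic_i^2I_p$ and $dI_p$, which are predictable and add up to $tI_p$. Taking successive conditional expectations of the characteristic function shows that $Y\sim N(tw,tI_p)$ given $(f,y,w)$.

When (\ref{ind}) holds for $v^j$, we have $\sum_ic_i^2\ge t$ and so $d=0$. In that case $Y$ lies in the span of the vectors $X_0'v_i$, the earlier projection vectors, and the $g_i^*$. The procedure generates the $g_i^*$ itself, so it knows this span, whose dimension is at most $3J$.

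\emph{Step 4: choosing a direction.} Take a $1/n$-net of the ball of radius $(n+p)^2$ in this span. Apply the map $D$ of Lemma \ref{l3} to each point, at level $\lambda s_j$ and with a threshold slightly above $\tau_{j+1}$. This is permitted by (\ref{ladder}). We obtain a list of $\exp\{O(\log(n+p))\}$ unit vectors. With probability tending to one, $Y$ lies in the ball, and some vector in the list has inner product at least $\sqrt{\tau_{j+1}}+c$ with $w$.

For an unused $l$, compute $X_l'v^j=\sqrt\delta\ip{v^j}f\,w+g$. The standard Gaussian vector $g$ is independent of the list. Let $u^{j+1}$ be the member of the list with the largest inner product with $X_l'v^j$. By the Gaussian maximal inequality, $\ip{u^{j+1}}w$ is within $O_P(\{\log(n+p)/n\}^{1/2})=o_P(1)$ of the best value in the list. This proves (\ref{ind}) for $u^{j+1}$.

If $j+1<J$, repeat Steps 3 and 4 with the two sides exchanged. That is, project $X_0$ on $u^{j+1}$, apply Lemma \ref{l3} to $f/\sqrt n$ at level $\lambda\tau_{j+1}$, and select from the list using $X_lu^{j+1}$ for a new $l$. By the first inequality in (\ref{ladder}), this gives $v^{j+1}$ satisfying (\ref{ind}).

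\emph{Step 5: prediction.} Let $u=u^J$, and project the last unused matrix $X_l$ on $u$. At most $4J$ steps have been used, and $\hat\tau\ge\ip uw^2\ge\tau^\circ$ with probability tending to one. The statistic
\[
\bar\tau=\max\{\tau^\circ,\ (\|X_lu\|^2/n-1)/\delta\}
\]
equals $\ip uw^2+o_P(1)$.

Choose a bounded Lipschitz function $\phi$ with $E\{y_1-\phi(\sqrt{\tau^\circ}f_1+g)\}^2\le\psi(\tau^\circ)+\epsilon/2$. With a fresh $g\sim N(0,1)$, predict by
\[
\phi\Big(\sqrt{\tau^\circ/\bar\tau}\;u'x_0+\sqrt{1-\tau^\circ/\bar\tau}\;g\Big).
\]
The argument of $\phi$ is $\{\sqrt{\tau^\circ}+o_P(1)\}f_0$ plus an independent standard normal variable. So the limiting risk is at most $\psi(\tau^\circ)+\epsilon/2$. Continuity of $\psi$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{t3}}

Under (B2), $L=p^{b+o(1)}=o(n)$ and $0<\kappa<b$.

\begin{proof}[Proof of part (a)]
Given $(f,y)$, the pairs $(w_j,S_j)$ are i.i.d., with $S_j=\ip vf\,w_j+N(0,1)$. By the law of large numbers, $\ip vf=\rho\sqrt L\{1+o_P(1)\}$. So we may assume that $a\ip vf\ge\sqrt{2r_0\log p}$.

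Fix a half $H_h$. Among its selected predictors, let $N_+$ and $N_-$ count those with nonzero loading and correct or incorrect sign, and let $N_0$ count those with zero loading. Put
\[
e_1=1-\vartheta-(t-\sqrt{r_0})^2,\qquad e_0=1-t^2 .
\]
Gaussian tail estimates give $EN_+\ge p^{e_1-o(1)}$, $EN_-=o(EN_+)$ and $EN_0\le2p^{e_0}$. For either value of $t$, substitution in (\ref{omega}) shows that $\min(e_1,2e_1-e_0)=\omega(r_0)>0$. Apply binomial concentration to $N_+$, and Markov's inequality to $N_-$ and $N_0$. With probability tending to one, $\ip{u^{(h)}}w>0$ and
\[
\tau_h:=\frac{\ip{u^{(h)}}w^2}{\|u^{(h)}\|^2}=\frac{a^2(N_+-N_-)^2}{N_++N_-+N_0}\ge a^2p^{\omega(r_0)-o(1)} .
\]

Given $w$, the unlabeled rows are independent of $u^{(h)}$. On those rows, $v^{(h)}$ is proportional to $\sqrt{\tau_h}f_i+g_i$ with independent standard normal $g_i$. Since $n\tau_h\to\infty$,
\[
\ip{v^{(h)}}f=\Big(\frac{n\tau_h}{1+\tau_h}\Big)^{1/2}\{1+o_P(1)\}.
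\]
It follows that $a^2\ip{v^{(h)}}f^2\ge p^{\min\{\omega(r_0)-\kappa,\ \gamma-b\}-o(1)}$, which is a positive power of $p$.

For $j\notin H_h$, the noise in column $j$ is independent of $v^{(h)}$. Hence $S_j^*=\ip{v^{(h)}}f\,w_j+N(0,1)$. With probability tending to one, all $p$ noise terms are smaller than $\log p$ in absolute value, and all nonzero means exceed $2\log p$ in absolute value. On this event $\hat w=w/a$.
\end{proof}

\begin{proof}[Proof of part (b)]
Choose $r'>r$ and $\kappa'$ with $\max\{0,\ \omega(r'),\ \kappa-\eta\}<\kappa'<\kappa$. Put
\[
s=2r'a^{-2}\log p,\qquad\tau=a^2p^{\kappa'} .
\]
Then $\tau\to0$, $s/L\to\rho^2r'/r>\rho^2$, and $n\tau\asymp p^{b-(\kappa-\kappa')}=o(L)$. Take $\mathcal W$ to be the support of $\pi$ and $R_w=a\sqrt p$. Lemma \ref{l4} gives $\alpha_w\le2\exp(-p^{\kappa'}/8)$ for large $p$.

To bound $\alpha_f$, choose $s'>\rho^2$ and $\delta>0$ with $\sqrt{s'}+\delta<\rho\sqrt{r'/r}$. First let $v$ be a randomized unit vector that depends only on the responses. Apply Lemma \ref{l2} to the labeled block of $f$, with $L$ in place of $n$, at level zero and with threshold $s'$. On a set $\mathcal G$ of probability tending to one, the labeled part of $\ip vf$ exceeds $\sqrt{Ls'}$ with probability at most $e^{-cL}$. The unlabeled $f_i$ are independent of $v$ and sub-Gaussian, so their part exceeds $\delta\sqrt L$ with probability at most $e^{-cL}$.

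Let $\mathcal F=\mathcal G\cap\{\|f\|^2\le2n\}$, and now allow $v$ to use $\sqrt\tau f+N(0,I_n)$ as well. Given $(f,y)\in\mathcal F$, the likelihood ratio of this observation against pure noise has second moment $e^{\tau\|f\|^2}\le e^{2n\tau}$. The Cauchy--Schwarz inequality gives
\[
\alpha_f\le(2e^{2n\tau-cL})^{1/2}\le e^{-cL/4}
\]
for large $p$.

For $T\le p^{\kappa-\eta}$, the factor multiplying $\max(\alpha_w,\alpha_f)^{1/2}$ in Theorem \ref{t1} is $\exp\{O(T\log p)\}$. Since $T\log p=o(p^{\kappa'})$ and $p^{\kappa'}=o(L)$, the bound in that theorem tends to zero. Thus $\sqrt{\hat\tau}\le\sqrt\tau+\sqrt{T/(2n)}=o(1)$ with probability tending to one. The risk bound follows from (\ref{risk}) and $\psi(0)=\mathrm{var}(y_1)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Put $d=k\log p$ and $\theta=ka^2$, which is bounded away from zero. With probability tending to one, $w$ has at most $2k$ nonzero entries and $\|w\|^2=\theta\{1+o(1)\}$.

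Apply Gaussian and chi-squared tail bounds over a net on each support of size $2k$. With probability tending to one, all unit vectors $u$ with at most $2k$ nonzero entries satisfy $|f'Zu|\le C\sqrt{nd}$ and $|\,\|Zu\|^2-n|\le C(\sqrt{nd}+d)$. Expanding the inequality $\|X\hat u\|^2\ge\|Xw\|^2/\|w\|^2$ then gives
\begin{equation}\label{search}
\|w\|^2-\ip{\hat u}w^2\le C\Big\{(1+\sqrt\theta)\sqrt{d/n}+d/n\Big\}.
\end{equation}
Under (B2), $d/(n\theta)=\log p/(na^2)\to0$, so the right side is $o(\theta)$.
\end{proof}

\end{document}
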